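\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergence of the moment filter: a short proof for non-negative
weights and counterexamples for signed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment filter of Zhao and Sarmavuori stores finitely many moments of a
filtering distribution and updates them by quadrature. Their main theorem
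asserts convergence as the number of moments grows. We give a short proof for
filters with non-negative quadrature weights, in any dimension, assuming that
the exact distributions are determined by their moments and that the integrands
are continuous with polynomial growth. This contains the whole theorem for
scalar states. For vector states the original quadrature has signed weights,
and the theorem is false as stated: in a two-dimensional model satisfying all
its hypotheses, the distributions, the moments, and the likelihood all fail to
converge to the true ones. We also prove a corrected version for the original
quadrature in every dimension, assuming positive definite Gram matrices,
strongly determinate distributions, and integrands that are polynomials or
mixtures of products of bounded continuous univariate functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a state in $\R^d$ and measurements governed by
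\begin{equation}\label{eq:model}
\mathrm{d}X(t)=a(X(t))\dd t+b(X(t))\dd W(t),\qquad X_0\sim\pi_0,\qquad
Y_k\mid X_k\sim p_{Y_k\mid X_k},
\end{equation}
where $W$ is a Wiener process and $X_k=X(t_k)$. As in~\cite{ZS}, the sequence
$(X_k)$ may instead be a discrete-time Markov process. Let $\bar\pi_k$ and
$\pi_k$ be the laws of $X_k$ given $Y_{1:k-1}$ and $Y_{1:k}$, respectively.
Write $\mu(f)=\int f\dd\mu$ and
\[
K_kf(x)=\E[f(X_k)\mid X_{k-1}=x],\qquad
g_k(x)=p_{Y_k\mid X_k}(Y_k\mid x),\qquad h_k=\bar\pi_k(g_k).
\]

The moment filter of order $N$ approximates the moments of $\bar\pi_k$ and
$\pi_k$ up to degree $2N-1$. A quadrature converts these numbers into a discrete
measure $Q_k^N$ and a likelihood estimate $h_k^N$. We call a probability measure
\emph{determinate} if its moments are finite and no other probability measure
has the same moments. The main theorem of Zhao and
Sarmavuori~\cite[Prop.~10]{ZS} has four hypotheses.
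\begin{itemize}
\item[(H1)] All $\pi_k$ and $\bar\pi_k$ are determinate.
\item[(H2)] $Q_0^N\to\pi_0$ weakly and in moments.
\item[(H3)] Almost surely, for every $k$ and every monomial $p$, each of $K_kp$
and $p\,g_k$ is either a polynomial or a bounded continuous function.
\item[(H4)] The Gram matrices formed by the filter are positive definite for all
$N$ and $k$.
\end{itemize}
Its conclusion is that, almost surely and for every $k$, as $N\to\infty$,
\begin{equation}\label{eq:claim}
Q_k^N\to\pi_k\ \text{weakly and in moments},\qquad h_k^N\to h_k .
\end{equation}
Weak convergence means convergence of the integrals of all bounded continuous
functions.

The proof in~\cite{ZS} first derives the polynomial exactness of the quadrature
from an expansion in orthonormal polynomials. It then applies the
Fr\'echet--Shohat theorem~\cite{FS} at each step. That theorem concerns positive
measures, whereas the quadrature can have negative weights when $d\ge2$.

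\subsection{Contributions}
We prove~\eqref{eq:claim} under (H1) and a weaker form of (H3), in any
dimension, whenever the weights are non-negative
(Proposition~\ref{prop:main}). For $d=1$ the weights of~\cite{ZS} always are, so
this gives the theorem at full strength for scalar states.

The entire proof consists of Lemma~\ref{lem:exact}, Lemma~\ref{lem:positive},
and Proposition~\ref{prop:main}. Its principle is still the method of moments,
and two choices make it shorter. First, we treat the stored moments as a linear
functional. Exactness then follows by splitting a product of operators in the
middle, with no orthonormal polynomials, Parseval identity, or representing
measure. Second, we work with a single algebra of test functions. One
compactness argument then covers weak convergence, moments, and likelihoods
together. We do not invoke the Fr\'echet--Shohat theorem, the cases in (H3)
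disappear, and (H2) becomes a conclusion.

We do not prove the statement of~\cite{ZS} for signed weights, because it is
false. Proposition~\ref{prop:two} gives a discrete-time model with $d=2$ that
satisfies (H1)--(H4) and violates every part of~\eqref{eq:claim}.
Proposition~\ref{prop:three} shows that weak convergence also fails for a model
of the form~\eqref{eq:model} with $d=3$, linear drift, and $b=0$. In its place,
Proposition~\ref{prop:signed} proves convergence of the unmodified filter in all
dimensions, under (H4), a stronger form of determinacy, and a smaller class of
integrands and test functions. The last two changes are vacuous when $d=1$.

\subsection{Structure}
Section~\ref{sec:quad} treats the quadrature, and Section~\ref{sec:filter}
proves convergence of the filter. Section~\ref{sec:signed} can be skipped by a
reader who wants only the short proof. The counterexamples occupy
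Section~\ref{sec:counter}. Conclusions and related works follow in
Sections~\ref{sec:concl} and~\ref{sec:related}.

\section{Quadrature with moments}\label{sec:quad}
Let $\cP_m$ be the real polynomials on $\R^d$ of total degree at most $m$. A
list of moments of order $N$ is the same as a linear functional
$L\colon\cP_{2N-1}\to\R$ with $L(1)=1$. A \emph{rule for $L$} is a finitely
supported signed measure that agrees with $L$ on $\cP_{2N-1}$. Thus a
non-negative rule is a probability measure. For functionals $L_N$ of order $N$,
we write $L_N\to\mu$ if $L_N(p)\to\mu(p)$ for every polynomial $p$.

We now describe the quadrature of~\cite{ZS}. Suppose that $L$ is \emph{positive
definite}, meaning that $\ip{p,q}=L(pq)$ is an inner product on $\cP_{N-1}$.
This is the Gram matrix condition in (H4). Define symmetric operators
$A_1,\dots,A_d$ on $\cP_{N-1}$ by
\[
\ip{p,A_jq}=L(x_j\,p\,q).
\]
Let $E_j(\lambda)$ be the orthogonal projection onto the $\lambda$-eigenspace of
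$A_j$. The \emph{spectral rule} $Q$ gives the point
$(\lambda_1,\dots,\lambda_d)$ the weight
$\ip{1,E_1(\lambda_1)\cdots E_d(\lambda_d)1}$. Equivalently,
\begin{equation}\label{eq:rule}
Q(f_1\otimes\dots\otimes f_d)=\ip{1,f_1(A_1)\cdots f_d(A_d)1}
\end{equation}
for all univariate functions $f_j$. In the orthonormal basis given by the
Cholesky factor of the Gram matrix, $A_j$ is the matrix $\mathring H_{S,j}$
of~\cite{ZS}, and the constant $1$ is the first basis vector. Hence $Q$ is the
output of~\cite[Alg.~1]{ZS}, with the weights of coinciding nodes added up.

\begin{lemma}\label{lem:exact}
The spectral rule of a positive definite $L$ is a rule for $L$. If $d=1$, it is
non-negative.
\end{lemma}
\begin{proof}
We have $A_jq=x_jq$ whenever $\deg q\le N-2$. So a product of at most $N-1$ of
the operators, in any order, maps $1$ to the corresponding monomial. Given a
non-constant monomial $x^n\in\cP_{2N-1}$, split
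$A_1^{n_1}\cdots A_d^{n_d}=BA_jC$, where $B$ and $C$ have at most $N-1$ factors
each. If $p$ and $q$ are the monomials corresponding to $B$ and $C$, then
\[
Q(x^n)=\ip{B^*1,A_jC1}=\ip{p,A_jq}=L(x^n).
\]
Also $Q(1)=\ip{1,1}=1$. For $d=1$ the weights are $\norm{E_1(\lambda)1}^2\ge0$.
\end{proof}

Let $\cC$ be the algebra of continuous functions on $\R^d$ whose absolute value
is bounded by a polynomial.

\begin{lemma}\label{lem:positive}
Let $L_N\to\mu$ with $\mu$ determinate, and let $Q_N$ be a non-negative rule for
$L_N$. Then $Q_N(f)\to\mu(f)$ for all $f\in\cC$.
\end{lemma}
\begin{proof}
For $f\in\cC$ the function $f^2$ lies below a polynomial, so
$\sup_NQ_N(f^2)<\infty$. Thus every $f\in\cC$ is uniformly integrable with
respect to $(Q_N)$, and the choice $f(x)=|x|$ shows that $(Q_N)$ is tight. By
tightness, any subsequence has a further subsequence that converges weakly to a
probability measure $\nu$. By uniform integrability, $Q_N(f)\to\nu(f)$ along it
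for all $f\in\cC$ (see \cite[Thms.~5.1 and~3.5]{Bil} for these two facts).
Taking polynomials for $f$ shows that $\nu$ has the moments of $\mu$. Hence
$\nu=\mu$, whichever subsequence was chosen.
\end{proof}

\subsection{Multidimensional quadrature with signed weights}\label{sec:signed}
With signed weights, $\sup|f|\le1$ no longer implies $|Q(f)|\le1$.
By~\eqref{eq:rule}, the implication does hold when $f$ is a product of
univariate functions. We therefore let $\cA$ be the space of real functions of
the form
\begin{equation}\label{eq:mixture}
f(x)=\int f_1(s,x_1)\cdots f_d(s,x_d)\,\rho(\mathrm{d}s),
\end{equation}
where $\rho$ is a finite measure on some measurable space, and each $f_j$ is
complex-valued, measurable in $s$, continuous in $x_j$, and of modulus at most
one. For $d=1$, these are all the bounded continuous functions. For any $d$, the
space $\cA$ contains $\cos(z\cdot x)$ and $\sin(z\cdot x)$ and, by Fourier
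inversion, every real Schwartz function.

Following Fuglede~\cite{Fug}, a probability measure $\mu$ with finite moments is
\emph{strongly determinate} if the polynomials are dense in
$L^2((1+x_j^2)\mu)$ for each $j$. For $d=1$ this is equivalent to determinacy,
by a theorem of M.~Riesz (see~\cite{Fug}). For any $d$ it holds if
$\mu(e^{\varepsilon|x|})<\infty$ for some $\varepsilon>0$~\cite{dJ}. Our proofs
use only the definition.

\begin{lemma}\label{lem:signed}
Let $L_N\to\mu$, where each $L_N$ is positive definite and $\mu$ is strongly
determinate. Then the spectral rules satisfy $Q_N(f)\to\mu(f)$ whenever $f$ is a
polynomial or belongs to $\cA$.
\end{lemma}
\begin{proof}
Polynomials are covered by Lemma~\ref{lem:exact}. We mark the inner product of
$L_N$ by a subscript $N$ and that of $L^2(\mu)$ by a subscript $\mu$, and extend
both to complex scalars. For fixed polynomials the former converges to the
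latter. On a fixed polynomial, $A_j$ acts as multiplication by $x_j$ once $N$ is
large.

We first show that, for real polynomials $p,q$ and bounded continuous $\phi$,
\begin{equation}\label{eq:form}
\ip{p,\phi(A_j)q}_N\to\mu\bigl(p\,\phi(x_j)\,q\bigr).
\end{equation}
Start with $\phi(t)=(t-z)^{-1}$, where $z\notin\R$. By strong determinacy there
is a complex polynomial $r$ for which $e=q-(x_j-z)r$ has
$\norm{e}_\mu<\varepsilon$. For large $N$,
\[
\phi(A_j)q=r+\phi(A_j)e,\qquad \phi(x_j)q=r+\phi(x_j)e.
\]
So the two sides of~\eqref{eq:form} differ in the limit by at most
$2\varepsilon\norm{p}_\mu/|\operatorname{Im}z|$, which proves~\eqref{eq:form} for
these $\phi$. Their span is uniformly dense in the continuous functions
vanishing at infinity. When $p=q$, both sides of~\eqref{eq:form} integrate
$\phi$ against positive measures on $\R$. These measures converge vaguely and
their masses converge, so they converge weakly. Polarisation
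gives~\eqref{eq:form} in general.

Expanding the square and applying~\eqref{eq:form} to a real $\phi$ and to
$\phi^2$ yields
\[
\norm{\phi(A_j)q-p}_N\to\norm{\phi(x_j)q-p}_\mu .
\]
Now let $f=f_1\otimes\dots\otimes f_d$ with real continuous factors and
$|f_j|\le1$. Put $q_{d+1}=1$ and choose polynomials $q_d,\dots,q_1$ in turn with
$\norm{f_j(x_j)q_{j+1}-q_j}_\mu<\varepsilon$. Every $f_j(A_j)$ is a contraction,
and so is multiplication by $f_j(x_j)$. Telescoping therefore gives, for
large $N$,
\[
\norm{f_1(A_1)\cdots f_d(A_d)1-q_1}_N\le d\varepsilon,\qquad
\norm{f-q_1}_\mu\le d\varepsilon .
\]
Pairing with $1$ shows that $\limsup|Q_N(f)-\mu(f)|\le2d\varepsilon$. Complex
factors follow by multilinearity. Finally, \eqref{eq:rule} bounds the quadrature
of each product in~\eqref{eq:mixture} by one, so dominated convergence in $s$
covers all of $\cA$.
\end{proof}

\section{Filtering with moment representation}\label{sec:filter}
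The Markov property and Bayes' formula give the exact recursion
\begin{equation}\label{eq:true}
\bar\pi_k(p)=\pi_{k-1}(K_kp),\qquad h_k=\bar\pi_k(g_k),\qquad
\pi_k(p)=\bar\pi_k(p\,g_k)/h_k .
\end{equation}
Almost surely $0<h_k<\infty$, since $h_k$ is the conditional density of $Y_k$
given $Y_{1:k-1}$, evaluated at $Y_k$. The moment filter starts from the
restriction $L_0^N$ of $\pi_0$ to $\cP_{2N-1}$ and sets, for $p\in\cP_{2N-1}$,
\begin{equation}\label{eq:filter}
\bar L_k^N(p)=Q_{k-1}^N(K_kp),\qquad h_k^N=\bar Q_k^N(g_k),\qquad
L_k^N(p)=\bar Q_k^N(p\,g_k)/h_k^N .
\end{equation}
Here $Q_k^N$ and $\bar Q_k^N$ are rules for $L_k^N$ and $\bar L_k^N$. Choosing
the spectral rules gives~\cite[Alg.~2]{ZS}.

\subsection{Convergence analysis}
\begin{assumption}\label{ass}
All $\pi_k$ and $\bar\pi_k$ are determinate. Almost surely, $g_k\in\cC$ and
$K_kp\in\cC$ for every $k\ge1$ and every polynomial $p$.
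\end{assumption}

\begin{proposition}\label{prop:main}
Let $d\ge1$, let Assumption~\ref{ass} hold, and run~\eqref{eq:filter} with
non-negative rules. Then, almost surely, $Q_k^N(f)\to\pi_k(f)$ for all $k\ge0$
and $f\in\cC$, and $h_k^N\to h_k$ for all $k\ge1$. In particular, for $d=1$ the
hypotheses \textup{(H1)}, \textup{(H3)}, and \textup{(H4)}
imply~\eqref{eq:claim} for the filter of~\cite{ZS}.
\end{proposition}
\begin{proof}
Fix measurements for which Assumption~\ref{ass} holds and all $h_k>0$. The case
$k=0$ is Lemma~\ref{lem:positive}. Suppose that $Q_{k-1}^N\to\pi_{k-1}$ on
$\cC$, and compare~\eqref{eq:filter} with~\eqref{eq:true}. Since $K_kp\in\cC$,
we have $\bar L_k^N\to\bar\pi_k$, so $\bar Q_k^N\to\bar\pi_k$ on $\cC$ by
Lemma~\ref{lem:positive}. Since $p\,g_k\in\cC$, it follows that
$h_k^N\to h_k>0$ and $L_k^N\to\pi_k$. Lemma~\ref{lem:positive} now gives
$Q_k^N\to\pi_k$ on $\cC$. The last assertion follows from
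Lemma~\ref{lem:exact}, because $\cC$ contains the polynomials and the bounded
continuous functions.
\end{proof}

\begin{remark}\label{rem:exist}
Non-negative rules are available in every dimension. The Richter--Tchakaloff
theorem~\cite{BT} says that a probability measure on $\R^d$ with finite moments
up to degree $m$ shares these moments with a finitely supported probability
measure. If the preceding rules are non-negative, then $\bar L_k^N$ comes from
the probability measure $Q_{k-1}^NK_k$, and $L_k^N$ comes from
$g_k\bar Q_k^N/h_k^N$ as soon as $h_k^N>0$. The induction above shows that this
holds for each $k$ and all large $N$. With this change of quadrature,
\eqref{eq:claim} holds for every $d$ under (H1) and (H3) alone.
\end{remark}

The same induction applies to the original quadrature.

\begin{proposition}\label{prop:signed}
Let $d\ge1$ and run~\eqref{eq:filter} with spectral rules. Assume \textup{(H4)}
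and that all $\pi_k$ and $\bar\pi_k$ are strongly determinate. Assume also that,
almost surely, for every $k$ and every monomial $p$, each of $K_kp$ and $p\,g_k$
is a polynomial or belongs to $\cA$. Then, almost surely and for every $k$, we
have $h_k^N\to h_k$, and $Q_k^N(f)\to\pi_k(f)$ whenever $f$ is a polynomial or
belongs to $\cA$. In particular, the moments converge, and the characteristic
functions converge pointwise.
\end{proposition}
\begin{proof}
Repeat the induction of Proposition~\ref{prop:main} with $p$ a monomial. Replace
$\cC$ by the union of $\cA$ and the polynomials, and replace
Lemma~\ref{lem:positive} by Lemma~\ref{lem:signed}.
\end{proof}

\section{Counterexamples}\label{sec:counter}
In this section the filter uses spectral rules. Every state distribution has
compact support and is therefore both determinate and strongly determinate. The
examples thus also show that $\cA$ cannot be replaced by all bounded continuous
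functions in Proposition~\ref{prop:signed}. We write $\norm{Q}$ for the sum of
the absolute weights of a rule. A continuous function on $[-1,1]^d$ is extended
to $\R^d$ by its value at the nearest point of the cube.

The next lemma lets us compute spectral rules explicitly.

\begin{lemma}\label{lem:interp}
Let $L$ be positive definite of order $N$, and let $r$ be a polynomial of degree
$n<N$. Let $\psi$ be a univariate polynomial of degree $N-n$ with simple real
zeros, such that $L(\psi(x_j)\,r\,p)=0$ for all $p\in\cP_{N-1}$. Then
$f(A_j)r=(If)(x_j)\,r$ for every function $f$, where $If$ is the Lagrange
interpolant of $f$ at the zeros of $\psi$.
\end{lemma}
\begin{proof}
As in Lemma~\ref{lem:exact}, $\ip{p,\psi(A_j)r}=L(\psi(x_j)\,r\,p)$, so
$\psi(A_j)r=0$. Only finitely many values of $f$ matter, so we may take $f$ to be
a polynomial. Then $\psi$ divides $f-If$, and
$f(A_j)r=(If)(A_j)r=(If)(x_j)\,r$ because $\deg If+n<N$.
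\end{proof}

Suppose that $d=2$ and that the lemma applies with $r=1$ in both coordinates,
with interpolation operators $I$ and $I'$. Then~\eqref{eq:rule} becomes
\begin{equation}\label{eq:tensor}
Q(f\otimes g)=L(If\otimes I'g).
\end{equation}
For example, take a product of two compactly supported laws, each with at least
$N$ points in its support. Its functional is positive definite, since no
non-zero element of $\cP_{N-1}$ vanishes on an $N\times N$ grid. Choosing for
$\psi$ the orthogonal polynomials of the factors, we see that $Q$ is the product
of their $N$-point Gauss rules, which has positive weights. If each factor is
supported on exactly $N$ points, then $Q$ is the product law itself.

Let $\alpha(\mathrm{d}t)=\mathrm{d}t/(\pi\sqrt{1-t^2})$ on $(-1,1)$, and put
$\omega=\alpha\otimes\alpha$. Let $T_n(\cos\theta)=\cos n\theta$ be the Chebyshev
polynomials. The $N$-point Gauss rule $G_N$ of $\alpha$ is uniform on the zeros
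$\xi_i=\cos\theta_i$ of $T_N$, where $\theta_i=(2i-1)\pi/(2N)$ for
$1\le i\le N$. Interpolation at these points is given by
\begin{equation}\label{eq:cheb}
I_Nf=G_N(f)+2\sum_{n=1}^{N-1}G_N(fT_n)\,T_n .
\end{equation}

\subsection{A two-dimensional discrete-time model}
Let $\kappa$ be the uniform law on the unit circle, and put
$\mu=(\omega+\kappa)/2$. The moments of $\mu$ define a positive definite
functional of every order $N$. Let $R_N$ be its spectral rule.

\begin{lemma}\label{lem:circle}
The measures $R_N$ are supported in $[-1,1]^2$, and $\norm{R_N}\to\infty$ along
odd $N$. There is a continuous $f$ with $|f|\le1$ such that
\[
\sup_N|R_N(f)|\le\tfrac52,\qquad \limsup_{N\to\infty}|R_N(f)-\mu(f)|=1 .
\]
\end{lemma}
\begin{proof}
At $x=(\cos\theta,\sin\theta)$ we have $T_n(x_1)=\cos n\theta$ and
$T_n(x_2)=\cos n(\theta-\pi/2)$, while elements of $\cP_{N-1}$ are trigonometric
polynomials of degree less than $N$. Hence $T_N(x_1)$ and $T_N(x_2)$ are
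orthogonal to $\cP_{N-1}$ under $\kappa$, as they are under $\omega$.
By~\eqref{eq:tensor}, $R_N$ is supported on the points $(\xi_i,\xi_j)$, with
weights $(1+v_{ij})/(2N^2)$. Here $v_{ij}=N^2\kappa(\ell_i\otimes\ell_j)$, and
the $\ell_i$ are the Lagrange basis polynomials.

Let $N=2M+1$. For $(m,n)\ne(0,0)$ we have
$\kappa(T_m\otimes T_n)=\frac12\delta_{mn}\cos(n\pi/2)$. So~\eqref{eq:cheb}
gives
\[
v_{ij}=1+2\sum_{r=1}^M(-1)^r\cos2r\theta_i\cos2r\theta_j
=\frac{D(\theta_i-\theta_j)+D(\theta_i+\theta_j)}2,
\]
where
\[
D(t)=1+2\sum_{r=1}^M(-1)^r\cos2rt=(-1)^M\frac{\cos Nt}{\cos t}.
\]
The angles $\theta_i\pm\theta_j$ are multiples of $\pi/N$, so their cosines do
not vanish. Moreover,
$\cos N(\theta_i-\theta_j)=(-1)^{i+j}=-\cos N(\theta_i+\theta_j)$. Therefore
\[
|v_{ij}|=\frac12\left|\frac1{\cos(\theta_i-\theta_j)}
-\frac1{\cos(\theta_i+\theta_j)}\right|
=\frac{\sqrt{(1-\xi_i^2)(1-\xi_j^2)}}{|1-\xi_i^2-\xi_j^2|}.
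\]
Add $\varepsilon>0$ to the last denominator and use the weak convergence
$G_N\otimes G_N\to\omega$. This gives
\[
\liminf_{N\text{ odd}}\frac1{N^2}\sum_{i,j}|v_{ij}|
\ge\frac1{\pi^2}\int_{[-1,1]^2}
\frac{\mathrm{d}x}{\varepsilon+|1-x_1^2-x_2^2|}.
\]
The integral tends to infinity as $\varepsilon\downarrow0$, which proves the
first assertion.

We construct $f$ by a gliding hump. Put $\Delta_N=R_N-\mu$, and let
$\norm{\cdot}_\infty$ be the supremum norm on the square. For each polynomial
$p$, we have $\Delta_N(p)=0$ for all large $N$. Since polynomials are dense and
$\norm{R_N}$ is unbounded, there are polynomials with $\max_N|\Delta_N(p)|=1$ and
with $\norm{p}_\infty$ as small as we wish. We can thus choose polynomials $p_m$
and integers $0=N_0<N_1<\cdots$ in turn so that $\max_N|\Delta_N(p_m)|=1$ and
\[
\norm{p_m}_\infty\le2^{-m},\qquad
|\Delta_N(p_m)|\le2^{-m}\ \text{ for }N\le N_{m-1},\qquad
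\Delta_N(p_m)=0\ \text{ for }N>N_m .
\]
Let $f=\sum_{m\ge1}p_m$ on the square, so that $|f|\le1$. On the block
$N_{m-1}<N\le N_m$ we have
$|\Delta_N(f)-\Delta_N(p_m)|\le\sum_{l>m}2^{-l}=2^{-m}$, and the maximum of
$|\Delta_N(p_m)|$ is attained in this block. Hence $|\Delta_N(f)|\le3/2$ for all
$N$, and $\limsup|\Delta_N(f)|=1$.
\end{proof}

Lemma~\ref{lem:circle} already contradicts the quadrature convergence stated
in~\cite[Prop.~3]{ZS}. To pass the error on to the moments and the likelihood,
we put $f$ into a transition kernel. For $|c|<1$, let $\omega_c$ be the product
law $(1+cx_1)\,\omega$. Consider the Markov model
\begin{equation}\label{eq:two}
\begin{gathered}
X_0\sim\omega,\qquad X_1\mid X_0\sim\mu,\qquad
X_2\mid X_1\sim\omega_{f(X_1)/3},\qquad X_k\mid X_{k-1}\sim\omega\quad(k\ge3),\\
Y_1=\eta_1,\qquad Y_k=X_k+\eta_k\quad(k\ge2),
\end{gathered}
\end{equation}
where the $\eta_k$ are standard Gaussian vectors in $\R^2$, independent of each
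other and of the states.

\begin{proposition}\label{prop:two}
Model~\eqref{eq:two} satisfies \textup{(H1)--(H4)}. Along a subsequence of
orders $N$, almost surely, $Q_2^N$ converges weakly and in moments to a
probability measure whose moment sequence differs from that of $\pi_2$, and
$h_2^N$ converges to a number other than $h_2$.
\end{proposition}
\begin{proof}
Compact support gives (H1), and $Q_0^N=G_N\otimes G_N$ gives (H2). Each $K_kp$
is a constant or an affine function of $f$. The function $g_1$ is constant, and
the other $g_k$ are Gaussian. So (H3) holds.

The first transition ignores $X_0$, and $g_1$ is constant. Hence $\bar L_1^N$
and $L_1^N$ both consist of the exact moments of $\mu$, and $Q_1^N=R_N$. It
follows that $\bar L_2^N$ consists of the moments of $\omega_{c_N}$, where
\[
c_N=R_N(f)/3\in[-5/6,5/6].
\]
For $k\ge3$, $\bar L_k^N$ consists of the moments of $\omega$. Thus, for all
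$k\ge2$, the functional $\bar L_k^N$ is positive definite and $\bar Q_k^N$ is a
product of two Gauss rules. Since $g_k$ is positive and factorises,
$g_k\bar Q_k^N/h_k^N$ is a product of two laws with $N$ atoms each. So $L_k^N$
is positive definite and $Q_k^N=g_k\bar Q_k^N/h_k^N$. This proves (H4).

The true prediction is $\bar\pi_2=\omega_{c_*}$ with $c_*=\mu(f)/3$. By
Lemma~\ref{lem:circle}, $c_N\to c\ne c_*$ along a subsequence. Along it,
Lemma~\ref{lem:positive} gives $\bar Q_2^N\to\omega_c$ on $\cC$, and hence
\[
h_2^N\to\omega_c(g_2),\qquad Q_2^N\to g_2\,\omega_c/\omega_c(g_2)
\quad\text{on }\cC .
\]
The limit differs from $\pi_2=g_2\,\omega_{c_*}/h_2$, because
$(1+cx_1)/(1+c_*x_1)$ is not constant. Both laws have compact support, so some
moment differs. Finally, $\omega_c(g_2)-h_2=(c-c_*)\,\omega(x_1g_2)$. If $y$ is
the first coordinate of $Y_2$, then $\omega(x_1g_2)$ is a positive multiple of
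$\int t\sinh(yt)\,e^{-t^2/2}\,\alpha(\mathrm{d}t)$. This is non-zero unless
$y=0$, an event of probability zero.
\end{proof}

\subsection{A three-dimensional rotation}
Let $\nu$ be the equal mixture of $\omega$ and the law of $(Z,Z)$, where
$Z\sim\alpha$. Take $(U,U')\sim\nu$ and an independent $V\sim\alpha$. The map
$(x_1,x_2,x_3)\mapsto(x_2,x_3,x_1)$ is a rotation, so it equals $e^\Omega$ for a
skew-symmetric matrix $\Omega$. Consider
\begin{equation}\label{eq:three}
\mathrm{d}X(t)=\Omega X(t)\dd t,\qquad X_0=(U,U',V),\qquad t_k=k,\qquad
Y_k\mid X_k\sim\mathcal N(0,1).
\end{equation}

\begin{proposition}\label{prop:three}
Model~\eqref{eq:three} satisfies \textup{(H1)--(H4)}, but the sequence
$Q_1^N(F)$ is unbounded for some bounded continuous $F$.
\end{proposition}
\begin{proof}
The laws have compact support, $K_k$ maps polynomials to polynomials of the same
degree, and $g_k$ is constant. This gives (H1) and (H3). It also shows, by
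Lemma~\ref{lem:exact}, that all stored moments are exact. The law of each $X_k$
dominates $\frac12\alpha^{\otimes3}$, which gives (H4).

Under $\nu$, both $T_n(U)$ and $T_n(U')$ are orthogonal to all polynomials in
$(U,U')$ of degree less than $n$. So Lemma~\ref{lem:interp} applies with $r=1$
and $\psi=T_N$ in every coordinate. At time $0$, the independence of $V$ implies
that $A_1$ and $A_2$ preserve the polynomials that do not involve $x_3$. Hence
\begin{align*}
Q_0^N(f_1\otimes f_2\otimes f_3)
&=\ip{f_2(A_2)f_1(A_1)1,(I_Nf_3)(x_3)}
=\nu(I_Nf_1\otimes I_Nf_2)\,G_N(f_3)\\
&=\tfrac12\bigl(G_N(f_1)\,G_N(f_2)+G_N(f_1f_2)\bigr)\,G_N(f_3).
\end{align*}
This rule is non-negative, so (H2) follows from Lemma~\ref{lem:positive}.

At time $1$ the state is $(U',V,U)$. Lemma~\ref{lem:interp} also applies with
$j=2$, $r=T_n(x_3)$, and $\psi=T_{N-n}$. Indeed, a monomial in $\cP_{N-1}$ has
degree less than $n$ in $(x_1,x_3)$ or degree less than $N-n$ in $x_2$. Expand
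$I_Nf_1$ and $I_Nf_3$ by~\eqref{eq:cheb}, and use
$\nu(T_m\otimes T_n)=\delta_{mn}/4$ for $(m,n)\ne(0,0)$. We obtain
\[
Q_1^N(f_1\otimes f_2\otimes f_3)
=\sum_{n=0}^{N-1}G_N(f_1T_n)\,G_{N-n}(f_2)\,G_N(f_3T_n),
\]
that is, $Q_1^N=\sum_{n<N}(T_nG_N)\otimes G_{N-n}\otimes(T_nG_N)$. Here
$\norm{T_nG_N}\ge G_N(T_n^2)\ge1/2$.

Let $m\in(N/2,N]$ be an odd prime. A non-zero node of $G_m$ can be a node of
$G_{m'}$ only if $m$ divides $m'$, which for $m'\le N$ forces $m'=m$. The
non-zero nodes carry at least $2/3$ of the mass of $G_m$. So the term $n=N-m$
has absolute weight at least $1/6$ on points that no other term charges. The
number of such primes is unbounded in $N$, since otherwise the reciprocals of
the primes would have a finite sum. Hence $\sup_N\norm{Q_1^N}=\infty$, and the
uniform boundedness principle on $C([-1,1]^3)$ provides $F$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For determinate laws and continuous integrands of polynomial growth, a moment
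filter converges as soon as its rules are exact and non-negative. This proves
the theorem of~\cite{ZS} for scalar states, and gives its conclusion in all
dimensions after a change of quadrature. For the spectral rule, hypotheses
(H1)--(H4) are insufficient already in dimension two, and
Proposition~\ref{prop:signed} supplies sufficient ones.

Our results give no rates. We also do not know whether strong determinacy can be
relaxed to determinacy in Proposition~\ref{prop:signed}. The counterexamples use
specially constructed continuous functions, and they do not contradict the
numerical results of~\cite{ZS}.

\section{Related works}\label{sec:related}
The filter, the spectral rule, and the plan of an induction over prediction and
update steps are due to Zhao and Sarmavuori~\cite{ZS}. We know of no other proof
or earlier correction of their theorem. Gauss rules were propagated in time
earlier, for scalar filtering by Campillo~\cite{Cam} and for scalar mean-field
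equations by Kloeden and Shardlow~\cite{KS}. More recently, Bal, Ma, Zhang, and
Zhang~\cite{Bal1,Bal2} analysed different recursive moment schemes for
stochastic differential equations without measurements.

For $d=1$ the spectral rule is that of Golub and Welsch~\cite{GW}. The splitting
in Lemma~\ref{lem:exact} adapts the familiar moment-matching argument for the
Lanczos method~\cite{GM}. Degani, Schiff, and Tannor~\cite{DST} relate positive
cubature rules to commuting extensions of the operators $A_j$. The proof of
Lemma~\ref{lem:positive} is the classical argument behind the method of
moments~\cite{FS}, carried out on the class $\cC$.

The closest precedents for Lemma~\ref{lem:signed} are by Sarmavuori and
S\"arkk\"a. They treat products of matrix functions through strong
convergence~\cite{SS1}, and unbounded multiplication operators through strong
resolvent convergence~\cite{SS2}, for a fixed measure. Lemma~\ref{lem:signed}
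carries these ideas over to inner products that change with $N$ and need not
come from a measure, as the filter requires.

The link between convergence of quadratures and bounded absolute weights goes
back to P\'olya~\cite{Pol}, and the gliding hump is a classical device.
Bivariate laws with diagonal expansions in orthogonal polynomials, such as
$\mu$ and $\nu$ in Section~\ref{sec:counter}, originate in work of
Lancaster~\cite{Lan}.

\begin{thebibliography}{99}
\bibitem{Bal1} G.~Bal, S.~Ma, S.~Zhang, and Z.~Zhang, \emph{A recursive
polynomial chaos evolution method for stochastic differential equations},
arXiv:2605.03853, 2026.
\bibitem{Bal2} G.~Bal, S.~Ma, S.~Zhang, and Z.~Zhang, \emph{Convergence analysis
of a recursive polynomial chaos moment closure for stochastic differential
equations on the torus}, arXiv:2612.30245, 2026.
\bibitem{BT} C.~Bayer and J.~Teichmann, \emph{The proof of Tchakaloff's
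theorem}, Proc. Amer. Math. Soc., 134 (2006), pp.~3035--3040.
\bibitem{Bil} P.~Billingsley, \emph{Convergence of Probability Measures},
2nd ed., Wiley, 1999.
\bibitem{Cam} F.~Campillo, \emph{La m\'ethode d'approximation de Gauss--Galerkin
en filtrage non lin\'eaire}, RAIRO Mod\'el. Math. Anal. Num\'er., 20 (1986).
\bibitem{DST} I.~Degani, J.~Schiff, and D.~Tannor, \emph{Commuting extensions
and cubature formulae}, Numer. Math., 101 (2005); arXiv:math/0408076.
\bibitem{FS} M.~Fr\'echet and J.~Shohat, \emph{A proof of the generalized
second-limit theorem in the theory of probability}, Trans. Amer. Math. Soc., 33
(1931), pp.~533--543.
\bibitem{Fug} B.~Fuglede, \emph{The multidimensional moment problem}, Expo.
Math., 1 (1983), pp.~47--65.
\bibitem{GM} G.~H. Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature
with Applications}, Princeton University Press, 2010.
\bibitem{GW} G.~H. Golub and J.~H. Welsch, \emph{Calculation of Gauss quadrature
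rules}, Math. Comp., 23 (1969), pp.~221--230.
\bibitem{dJ} M.~de~Jeu, \emph{Determinate multidimensional measures, the
extended Carleman theorem and quasi-analytic weights}, Ann. Probab., 31 (2003),
pp.~1205--1227.
\bibitem{KS} P.~Kloeden and T.~Shardlow, \emph{Gauss-quadrature method for
one-dimensional mean-field SDEs}, SIAM J. Sci. Comput., 39 (2017);
arXiv:1608.06741.
\bibitem{Lan} H.~O. Lancaster, \emph{The structure of bivariate distributions},
Ann. Math. Statist., 29 (1958), pp.~719--736.
\bibitem{Pol} G.~P\'olya, \emph{\"Uber die Konvergenz von Quadraturverfahren},
Math. Z., 37 (1933), pp.~264--286.
\bibitem{SS1} J.~Sarmavuori and S.~S\"arkk\"a, \emph{Numerical integration as a
finite matrix approximation to multiplication operator}, J. Comput. Appl. Math.,
353 (2019); arXiv:1711.07930.
\bibitem{SS2} J.~Sarmavuori and S.~S\"arkk\"a, \emph{On the convergence of
numerical integration as a finite matrix approximation to multiplication
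operator}, arXiv:1912.07325, 2019.
\bibitem{ZS} Z.~Zhao and J.~Sarmavuori, \emph{Stochastic filtering with moment
representation}, arXiv:2303.13895, 2023. Statements and numbering refer to this
preprint.
\end{thebibliography}

\end{document}
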